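\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vs}{\overline{\mathcal{V}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\w}{\mathring{w}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Removing Lipschitz Hints in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in any online linear optimization problem with a bounded domain, every permutation-invariant regret bound available to a learner who is told the sequence of gradient norms in advance is also available, up to a factor $O(\sqrt{\log T})$, to a learner who is told nothing. The norm and the convex domain are arbitrary. The factor is optimal up to powers of $\log\log T$, even for learners who know the multiset of norms and see each norm just before its round. Previous conversions treat bounds of a particular form, such as $(\sum_t\|g_t\|_\star^p)^{1/p}$, and lose a factor $\log T$ when $1<p<2$. For these bounds we show that the price is $(\log T)^{1-1/p}$, again up to powers of $\log\log T$. Further, in every reflexive Banach space, an unconstrained learner who knows neither the comparator norm nor the gradient norms matches the best such informed bound up to the square root of a logarithm and the additive penalty already present in one dimension.
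\end{abstract}

\section{Online Optimization With Advance Hints}

Online linear optimization is the game underlying many first-order methods for streaming data. Gradients lie in a real normed space $(E,\|\cdot\|_\star)$, and decisions lie in a bounded, convex, weak$^*$-compact set $W\subset E^*$ with at least two points. We call $(E,W)$ a \emph{problem}. This covers closed bounded convex subsets of reflexive Banach spaces and, with $E=\ell_1$, closed convex hulls of uniformly bounded function classes. In round $t$ the learner chooses $w_t\in W$ and then sees $g_t\in E$. Its regret is
\[
R_T=\max_{\w\in W}\sum_{t=1}^T\langle g_t,w_t-\w\rangle .
\]
Convex losses reduce to this game by taking subgradients.

Tuning an algorithm largely consists of telling it how big the gradients will be. The most we could tell it is a separate bound for every round. For $h\in\R_+^T$, define
\[
\V(h)=\inf_{\text{algorithms}}\ \sup_{\|g_t\|_\star\le h_t\text{ for all }t}R_T ,
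\]
where the algorithm may depend on all of $h$. We call $h$ a sequence of \emph{advance hints}. In contrast, a \emph{just-in-time hint} $h_t$ is revealed only at the start of round $t$.

In a Hilbert space, $\V(h)$ has order $D\|h\|_2$, where $D$ is the diameter of $W$ \cite{abrt}. Adaptive gradient methods attain this with no hints \cite{adagrad,ms10,op18}. Like the other standard bounds in terms of gradient norms, $D\|h\|_2$ is unchanged when the norms are permuted. In a general problem, the smallest permutation-invariant bound that advance hints can deliver is
\[
\Vs(h)=\max_{\pi}\V(h_{\pi(1)},\dots,h_{\pi(T)}).
\]
Note that the informed learner is told the order $\pi$. Our goal is to determine how closely a learner without hints can approach
\begin{equation}\label{eqn:goal}
R_T\le \Vs(\|g_1\|_\star,\dots,\|g_T\|_\star)\qquad\text{for all gradient sequences.}
\end{equation}

\subsection{Previous Conversions and Their Limits}

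Cutkosky \cite{c19} considered nondecreasing just-in-time hints and showed that, on a bounded domain, gradient clipping removes them at an additive cost $O(D\max_t\|g_t\|_\star)$. Together with artificial constraints, this gave unconstrained algorithms that need no Lipschitz bound, later refined in \cite{mk20,cm24}. He proposed clipping as a general way to dispense with bounds on the losses. It does, however, require an algorithm that already works with just-in-time hints.

For general geometries, the closest work builds on Pisier's theory of martingale type \cite{pisier}. Srebro, Sridharan and Tewari \cite{sst} showed that mirror descent attains any achievable rate $T^{1/p}$ up to logarithmic factors. Rakhlin and Sridharan \cite{rs17} passed from such a rate to a martingale inequality in terms of the $\ell_p$ norm of the increments, losing a factor $\log T$. For $p=2$ and symmetric sets in finite dimension, Gatmiry, Schneider and Jegelka \cite{gsj} found strongly convex regularizers that lose only a constant. All of these results concern bounds of power type, and $\Vs$ need not have that form. ZigZag \cite{zigzag} adapts to the gradients themselves, but needs a decoupling property of the space.

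This leaves two questions. Is there one conversion that works for every problem and every form of the bound? And are advance hints ever worth more than a constant factor over just-in-time hints? We answer both affirmatively, with nearly matching bounds.

\section{Overview of Results and Techniques}

Throughout, $\log$ has base $2$, and $C,c>0$ denote universal constants that may change from line to line.

\begin{theorem}\label{thm:upper}
Fix any problem, let $T\ge2$, and write $h=(\|g_1\|_\star,\dots,\|g_T\|_\star)$. Each of the following is guaranteed by some deterministic algorithm that receives no hints.
\begin{enumerate}
\item[(a)] $R_T\le C\sqrt{\log T}\;\Vs(h)$. This algorithm does not need to know $T$.
\item[(b)] $R_T\le C\big((\log T)^{1-1/p}+\log\log T\big)\|h\|_p$, provided $1<p<2$ and $\V\le\|\cdot\|_p$ on $\R_+^T$.
\item[(c)] $R_T\le C\log T\;\V(h)$.
\end{enumerate}
\end{theorem}

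Parts (a) and (b) are optimal up to powers of $\log\log T$. In particular, (\ref{eqn:goal}) cannot hold with any universal constant.

\begin{theorem}\label{thm:lower}
For all sufficiently large $T$ and all $1<p<2$, there is a finite-dimensional problem with $\V\le\|\cdot\|_p$ on $\R_+^T$, and a random gradient sequence whose norms are always a rearrangement of one vector $h^\circ\neq0$, on which every learner has
\[
\E R_T\ \ge\ c\,(p-1)(2-p)\,\frac{(\log T)^{1-1/p}}{(\log\log T)^8}\,\|h^\circ\|_p .
\]
The learner may be randomized, may know $h^\circ$, and may see $\|g_t\|_\star$ before choosing $w_t$. For $p=2-1/\log\log T$ this gives
\[
\E R_T\ \ge\ c\,\frac{\sqrt{\log T}}{(\log\log T)^9}\;\Vs(h^\circ).
\]
\end{theorem}

The algorithms of Theorem \ref{thm:upper} are minimax strategies, and we do not claim that they are efficient. Appendix \ref{sec:unconstrained} extends part (a) to unconstrained learning.

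\subsection{Outline and Proof Steps}

\begin{enumerate}
\item First we pass from advance hints to just-in-time hints. Only $J\approx\log T$ gradient sizes matter. We divide the rounds into $2J$ classes, each of which visits the sizes one after another and contains at most a $1/J$ fraction of each size. Such a class costs $O(1/\sqrt J)$ times the informed regret (Section \ref{sec:step1}).
\item Next we remove just-in-time hints at a constant factor, which proves Theorem \ref{thm:upper} (Section \ref{sec:step2}).
\item For the lower bound we build a tree of coin flips in which the order of later gradient sizes encodes earlier coins. A fixed order fits a path well only where that path's coins come from a short list (Section \ref{sec:step3}).
\item Finally we turn the tree into a learning problem. A learner who knows the order knows the list. A learner who sees the order as it unfolds faces fair coins (Section \ref{sec:step4}).
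\end{enumerate}

\subsection{From Regret to Martingales}\label{sec:tools}

Translate and scale $W$ so that $0\in W$ and $D=1$. Then $\sigma(x)=\max_{w\in W}\langle x,w\rangle$ is sublinear and $0\le\sigma(x)\le\|x\|_\star$.

All probability spaces are finite, and $\E_{t}$ denotes expectation given $\cF_t$. A sequence is \emph{predictable} if its $t$th term is $\cF_{t-1}$-measurable. A \emph{sign martingale} is a sum $\sum_t\epsilon_tx_t$ with $x_t\in E$ predictable and $\epsilon_t$ an $\cF_t$-measurable sign that is uniform given $\cF_{t-1}$. For a set $\cH\subset\R_+^T$, let
\[
\rho(\cH)=\sup\ \E\,\sigma\Big(\sum_t\epsilon_tx_t\Big),
\]
where the supremum is over sign martingales with predictable bounds $h_t\ge\|x_t\|_\star$ such that $h\in\cH$ on every path. We write $\rho(h)=\rho(\{h\})$, and $\bar\rho(h)$ for the maximum of $\rho$ over rearrangements of $h$.

We use two standard tools, sequential symmetrization \cite{rst} and the minimax theorem for adaptive bounds \cite{frs15}. Appendix \ref{sec:standard} proves them in the form we need.

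\begin{lemma}\label{lem:ghost}
Let $g_1,\dots,g_T$ be adapted. On a larger space there are $g'_1,\dots,g'_T$ such that $g_t$ and $g'_t$ are i.i.d.\ given $\cF_{t-1}$ and $g'_1,\dots,g'_{t-1}$, and
\[
\E\,\sigma\Big(\sum_t(\E_{t-1}g_t-g_t)\Big)\le\E\,\sigma\Big(\sum_t(g'_t-g_t)\Big).
\]
The sum on the right is a sign martingale for a filtration in which predictable sequences remain predictable.
\end{lemma}

\begin{lemma}\label{lem:minimax}
Let $K_1,\dots,K_T\subset E$ be nonempty and let $\Gamma:\R_+^T\to\R$. Write $h=(\|g_t\|_\star)_t$. If $\E\,\sigma(\sum_t(\E_{t-1}g_t-g_t))\le\E\,\Gamma(h)$ for every adapted sequence $g_t\in K_t$, then some deterministic algorithm has $R_T\le\Gamma(h)$ for every sequence $g_t\in K_t$.
\end{lemma}

These lemmas give $\V(h)\le2\rho(h)$. Against $g_t=-\epsilon_tx_t$ every learner has expected loss zero, so $\rho(h)\le\V(h)$. We also use Khintchine's inequality $\E|\sum_t\epsilon_th_t|\ge\|h\|_2/\sqrt2$ \cite{szarek}. Apply it with $x_t=h_tx$, where $x$ is a unit vector and $\sigma(x)+\sigma(-x)$ is arbitrarily close to $1$. Altogether,
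\begin{equation}\label{eqn:basic}
\frac{\|h\|_2}{2\sqrt2}\le\rho(h)\le\V(h)\le2\rho(h).
\end{equation}

From its definition, $\rho(h)$ is positively homogeneous, nondecreasing in each entry, unchanged by inserting zeros, and subadditive when $h$ is partitioned into subsequences. A \emph{gauge} is a function $\Gamma$ on finite nonnegative sequences that has these four properties, is permutation-invariant, and is positive on nonzero sequences. The three parts of Theorem \ref{thm:upper} use the gauges
\[
\Gamma_a(h)=\bar\rho(h),\qquad \Gamma_b(h)=\kappa\|h\|_p,\qquad \Gamma_c(h)=\max_k h^*_k\,\rho(\one_k).
\]
Here $\kappa$ satisfies $\rho\le\kappa\|\cdot\|_p$ on $\R_+^T$ and accounts for the rescaling of $W$, $h^*_k$ is the $k$th largest entry of $h$, and $\one_k$ is the sequence of $k$ ones. Subadditivity of $\Gamma_c$ follows from $\rho(\one_{k+l})\le\rho(\one_k)+\rho(\one_l)$. Note that $\Gamma_a\le\Vs$ and $\Gamma_c\le\rho\le\V$.

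\section{Step 1: From Advance Hints to Just-in-Time Hints}\label{sec:step1}

We need two ways to compare martingales. The first, a discrete relative of the Skorokhod embedding, imitates one large step by several small ones. We call the indices of a fixed sequence $h$ its \emph{slots}.

\begin{lemma}\label{lem:split}
Fix $h$. Suppose each step of a sign martingale is predictably assigned a possibly empty set $I_t$ of slots, with earlier steps receiving earlier slots, and $\|x_t\|_\star^2\le\sum_{i\in I_t}h_i^2$. Then $\E\,\sigma(\sum_t\epsilon_tx_t)\le\sqrt2\,\rho(h)$.
\end{lemma}
\begin{proof}
We simulate the martingale. At a step with $x_t\ne0$, draw fresh signs $\eta_i$ for $i\in I_t$ and put $S=\sum_{i\in I_t}\eta_ih_i$. Let $\epsilon_t$ be the sign of $S$, using the first $\eta_i$ to break a tie. Then draw the rest of $\cF_t$ from its conditional law given $\cF_{t-1}$ and $\epsilon_t$. This reproduces the law of the original process.

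Give slot $i\in I_t$ the vector $h_ix_t/(\sqrt2\,\E_{t-1}|S|)$, whose norm is at most $h_i$ by Khintchine's inequality. Give unused slots the vector $0$. The result is a sign martingale indexed by slots. Given the original process, its conditional expectation is $\sum_t\epsilon_tx_t/\sqrt2$, and Jensen's inequality finishes the proof.
\end{proof}

The second says that a short piece of advice about the future is cheap. It is a discrete form of Yor's entropy bound for enlarged filtrations \cite{yor}.

\begin{lemma}\label{lem:advice}
If $\cH=\cH_1\cup\dots\cup\cH_N$ and $\|h\|_2^2\le v$ on $\cH$, then $\rho(\cH)\le2\max_y\rho(\cH_y)+\sqrt{2v\ln N}$.
\end{lemma}
\begin{proof}
Let $Y$ be the least index with $h\in\cH_Y$, and let $b_t=\E[\epsilon_t\mid\cF_{t-1},Y]$. Apply Lemma \ref{lem:ghost} to $g_t=-\epsilon_tx_t$ under the conditional law given $Y=y$. The resulting steps have norm at most $2h_t$, so
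\[
\E\Big[\sigma\Big(\sum_t(\epsilon_t-b_t)x_t\Big)\,\Big|\,Y=y\Big]\le2\rho(\cH_y).
\]
By Pinsker's inequality and the chain rule for mutual information,
$\frac12\sum_t\E b_t^2\le\sum_tI(Y;\epsilon_t\mid\cF_{t-1})\le\ln N$.
Cauchy--Schwarz then gives $\E\,\sigma(\sum_tb_tx_t)\le\E\sum_t|b_t|h_t\le\sqrt{2v\ln N}$.
\end{proof}

\begin{theorem}\label{thm:core}
Let $K(\Gamma)=\rho(\{h\in\R_+^T:\Gamma(h)\le1\})$. For $T\ge2$,
\[
K(\Gamma_a)\le C\sqrt{\log T},\qquad K(\Gamma_b)\le C\big((\log T)^{1-1/p}+\log\log T\big),\qquad K(\Gamma_c)\le C\log T .
\]
\end{theorem}
\begin{proof}
Let $J=\lfloor\log T\rfloor+1$. By homogeneity we may assume $\Gamma(h)\le1/6$. Rounds with $h_t<1/T$ contribute at most $1$, so we discard them. Round every other $h_t$ up to a power of two, and let $\cH$ be the set of resulting sequences. They satisfy $\Gamma(h)\le1/3$. By (\ref{eqn:basic}), every nonzero entry is one of the \emph{sizes} $2^{-j}$, $0\le j<J$.

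For $\Gamma_c$, let $n_j$ be the largest number of entries of size $2^{-j}$ in any member of $\cH$. Then $\rho(2^{-j}\one_{n_j})\le1$. Lemma \ref{lem:split}, with one slot per round, bounds the contribution of each size by $\sqrt2$. This proves the third claim.

For the other two gauges we have $\bar\rho(h)\le1/3$ on $\cH$, and hence $\|h\|_2\le1$. Call round $t$ \emph{light} if $\sum_{s\le t:\,h_s=h_t}h_s^2\le J^{-4}$, and \emph{heavy} otherwise. This division is predictable, so we may bound the two parts separately.

\paragraph{Light rounds.} The light part has squared $\ell_2$ norm at most $J^{-3}$. Suppose it has $n_j$ rounds of size $2^{-j}$. Cut these rounds, in time order, into $J$ \emph{groups} of $\lfloor n_j/J\rfloor$ rounds each, with fewer than $J$ left over. The \emph{span} of a group is the interval from its first round to its last. Label the sequence by the numbers $n_j$ and the spans of all groups. There are at most $(T+1)^{J+2J^2}\le2^{3J^3}$ labels, so the additive term in Lemma \ref{lem:advice} is less than $3$.

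Fix a label. Membership in each group is now predictable. There are fewer than $J^2$ leftover rounds, so they contribute at most $J\cdot J^{-3/2}\le1$.

Say that two nonempty groups \emph{conflict} if they have the same size $2^{-j}$ or their spans intersect. Order the groups by their first rounds. A group conflicts with at most $J-1$ groups of its own size. It conflicts with at most one earlier group of each other size, since that group's span must contain its first round. Greedy coloring therefore uses at most $2J$ colors and gives conflicting groups different colors.

The groups of one color occur one after another and have distinct sizes $2^{-j_1},2^{-j_2},\dots$, in an order fixed by the label. Let $h'$ consist of $n_{j_1}$ copies of $2^{-j_1}$, then $n_{j_2}$ copies of $2^{-j_2}$, and so on. This is a rearrangement of part of a member of $\cH$, so $\rho(h')\le1$. Each round of the color can be given $J$ consecutive slots of its own size in $h'$. Lemma \ref{lem:split}, applied to $h'/\sqrt J$, bounds the contribution of the color by $\sqrt{2/J}$. Thus the light rounds contribute at most
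\[
2\big(2J\sqrt{2/J}+1\big)+3\le C\sqrt J .
\]

For $\Gamma_b$ we fix the same label, but treat each size separately. Lemma \ref{lem:split} and H\"older's inequality give the bound $\sqrt2\,\kappa\sum_j(n_j2^{-jp})^{1/p}\le\sqrt2\,J^{1-1/p}$ for each label.

\paragraph{Heavy rounds.} Let $L=\lceil2\log J\rceil$. For $0\le l\le L$, let $k_l$ be the largest $k\ge0$ with
\[
\sum_{t:\,h_t\le2^{-k}}h_t^2>4^{-l},
\]
where the sum includes light rounds, and let $k_l=-1$ if there is none. Then $-1=k_0\le\dots\le k_L<J$, and every heavy round has size at least $2^{-k_L}$. Use $(k_1,\dots,k_L)$ as the label. The additive term in Lemma \ref{lem:advice} is at most $\sqrt{2L\ln(J+1)}$.

Fix a label and an index $l$ with $k=k_l>k_{l-1}$. The rounds with sizes $2^{-j}$, $k_{l-1}<j\le k$, have sum of squares at most $4^{1-l}$. By maximality of $k$, one of them has size $2^{-k}$, so $k\ge l-1$. Give each such round $4^{k-j}$ slots of size $2^{-k}$. Lemma \ref{lem:split} bounds the contribution of the heavy ones by $\sqrt2\,\rho(2^{-k}\one_{4^{k-l+1}})$.

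To bound this quantity, take any $h\in\cH$ with the given label, and sort its entries of size at most $2^{-k}$ in decreasing order. Their squares are powers of four, so the partial sums of the squares meet every multiple of $4^{-k}$ up to the total. We can therefore form $\lceil4^{k-l}\rceil$ consecutive sets of slots, each with sum of squares $4^{-k}$. Lemma \ref{lem:split} gives $\rho(2^{-k}\one_{\lceil4^{k-l}\rceil})\le\sqrt2\,\bar\rho(h)\le\sqrt2$. By subadditivity, index $l$ contributes at most $8$.

The heavy rounds thus contribute at most $16L+\sqrt{2L\ln(J+1)}\le C\log J$. Adding the light rounds proves the first two claims.
\end{proof}

\section{Step 2: Just-in-Time Hints Are Worth a Constant}\label{sec:step2}

We now remove the hints and the restriction $\Gamma(h)\le1$. The hints here need not be monotone, so clipping does not apply directly. We use a comparison of tangent sequences in the spirit of Davis \cite{davis} and Hitczenko \cite{hitczenko}. As with clipping, the error is charged to the largest gradient.

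\begin{theorem}\label{thm:nohints}
For every gauge $\Gamma$ and every $T$, some algorithm without hints guarantees $R_T\le136\,K(\Gamma)\,\Gamma(\|g_1\|_\star,\dots,\|g_T\|_\star)$.
\end{theorem}
\begin{proof}
Write $K=K(\Gamma)$. For a sign martingale, let $\beta_t=\Gamma(\|x_1\|_\star,\dots,\|x_t\|_\star)$, which is predictable and nondecreasing. For $k\in\mathbb Z$, the steps with $2^{k-1}<\beta_t\le2^k$ have gauge at most $2^k$. Conditioning on the history at the first time that $\beta_t>2^{k-1}$ bounds their contribution by $K2^k\,\PP(\beta_T>2^{k-1})$. Summing over $k$,
\begin{equation}\label{eqn:doubling}
\E\,\sigma\Big(\sum_t\epsilon_tx_t\Big)\le4K\,\E\beta_T .
\end{equation}

Now let $g_t$ be adapted, take $g'_t$ from Lemma \ref{lem:ghost}, and let $h,h'$ be the two sequences of norms. Fix $j\in\mathbb Z$. Let $\zeta_t,\zeta'_t$ indicate that $h_t,h'_t$ lie in $(2^{j-1},2^j]$, and let $N_j,N'_j$ be their sums. We claim that
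\begin{equation}\label{eqn:counts}
\E(N'_j-2N_j)_+\le3\,\PP(N_j\ge1).
\end{equation}
Let $\tau$ be the first round with $\zeta_\tau=1$, or $T$ if there is none. Then $\E\sum_{t\le\tau}\zeta'_t=\E\sum_{t\le\tau}\zeta_t=\PP(N_j\ge1)$. If $a$ is the conditional mean of $\zeta_t$, the conditional mean of $(3/2)^{\zeta'_t-2\zeta_t}$ is $(1+a/2)(1-5a/9)\le1$. By Markov's inequality, given the history up to $\tau$, the positive part of $\sum_{t>\tau}(\zeta'_t-2\zeta_t)$ has mean at most $\sum_{k\ge1}(2/3)^k=2$. That sum is empty when $N_j=0$, and (\ref{eqn:counts}) follows.

Split $h'$ into two subsequences, each with at most $N_j$ entries in every dyadic range, and a remainder with $(N'_j-2N_j)_+$ entries in each range. After rearrangement, each of the first two is dominated by $2h$. Therefore
\[
\Gamma(h')\le4\Gamma(h)+\Gamma(\one_1)\sum_j2^j(N'_j-2N_j)_+ .
\]
We have $\sum_{j:N_j\ge1}2^j\le4\max_th_t$ and $\Gamma(\one_1)\max_th_t\le\Gamma(h)$. So (\ref{eqn:counts}) yields $\E\Gamma(h')\le16\,\E\Gamma(h)$.

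Since $\|g'_t-g_t\|_\star\le2\max(h_t,h'_t)$, these differences have gauge at most $2\Gamma(h)+2\Gamma(h')$. Lemma \ref{lem:ghost} and (\ref{eqn:doubling}) give $\E\,\sigma(\sum_t(\E_{t-1}g_t-g_t))\le136K\,\E\Gamma(h)$. Lemma \ref{lem:minimax} with $K_t=E$ supplies the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For known $T$, combine Theorems \ref{thm:core} and \ref{thm:nohints}. To remove $T$ in part (a), restart on epochs of lengths $T_i=2^{4^i}$, $i\ge0$. An unfinished epoch may be padded with zero gradients. The regret in epoch $i$ is at most $C2^i\bar\rho(h)$, and the sum of $2^i$ over the epochs that have begun is at most $4\sqrt{\log T}$.
\end{proof}

\section{Step 3: A Tree That Fits No Schedule}\label{sec:step3}

We turn to the lower bound. Two binary words that alternate at very different frequencies have no common subsequence much longer than half their length. This fact is used in the study of common subsequences and deletion codes \cite{bukhma,bukhgur}. We apply it recursively to an alphabet of $J$ letters, which will stand for the gradient sizes.

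Let $H$ be the largest integer with $2^{H+1}H^{14}\le\log T$, and set
\[
J=2^H,\qquad m=J^4,\qquad n=J^3,\qquad F=H^2,\qquad q=H^{13},\qquad M=(nF^q)^2 .
\]
We assume throughout that $T$, and hence $H$, is large. Then $\log M\le H^{14}$ and
\begin{equation}\label{eqn:sizes}
M^{2J}\le T,\qquad \log T\le4J(H+1)^{14}\le J^2 .
\end{equation}

\subsection{The Construction}

In all our trees, each internal node carries a letter in $[J]$ and has $2^m$ children, indexed by the sign vectors $\{\pm1\}^m$. A \emph{path}, from the root to a leaf, is viewed as a sequence of internal nodes with a sign vector at each. To \emph{concatenate} two trees, attach a copy of the second to every leaf of the first.

The dyadic subintervals $v$ of $[J]$ form a binary hierarchy, and $v$ has \emph{height} $\log|v|$. Number them $0,\dots,2J-2$ in preorder: first $v$, then the intervals in its left half $v_0$, then those in its right half $v_1$. If $v$ has number $i$, put $y_v=M^{-i}$. Write $y_j=y_{\{j\}}$. We define random trees recursively.
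\begin{itemize}
\item A \emph{$\{j\}$-block} is a single internal node with letter $j$.
\item A \emph{$v$-segment of duration $y$} is a concatenation of $y/y_v$ independent $v$-blocks.
\item For $|v|>1$, a \emph{$v$-pair of duration $y$} is a $v_0$-segment $A$ of duration $y$ with a $v_1$-segment $B_\lambda$ of duration $y$ attached to each leaf $\lambda$. The $B_\lambda$ are drawn \emph{independently for different leaves}.
\item A \emph{$v$-window} draws $r$ uniformly from $[q]$ and concatenates $F^r$ independent $v$-pairs of duration $y_v/(nF^r)$.
\item For $|v|>1$, a \emph{$v$-block} is a concatenation of $n$ independent $v$-windows.
\end{itemize}
Our tree is one $[J]$-block. By induction, every path through a $v$-segment of duration $y$ has exactly $y/y_j$ nodes with each letter $j\in v$. So a path through the whole tree has at most $2M^{2J-2}\le T/m$ nodes.

Every segment in a pair has a whole number of blocks, and at least $\sqrt M$ of them. Suppose each $B_\lambda$ has $b$ blocks. The last letter of $v_0$ immediately precedes $v_1$ in preorder, so a path through $A$ has at most $2b/M$ nodes. Hence
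\begin{equation}\label{eqn:leaves}
\#\{\text{leaves of }A\}\le2^{2mb/M}\le e^{b/(2J^2)} .
\end{equation}

A \emph{schedule} is a word $s\in\{0,1,\dots,J\}^T$, where $0$ is a blank. Put $z_j=y_j/m$. For an interval $I\subset[T]$ define
\[
X_j(I)=z_j\,\#\{t\in I:s_t=j\},\qquad X_v(I)=\sum_{j\in v}X_j(I),\qquad X=X_{[J]}([T]).
\]
An \emph{alignment} of a path in $I$ assigns to its nodes $u$ disjoint, possibly empty intervals $I_u\subset I$, in the order of the path. A node $u$ with letter $j$ has \emph{score} $\sqrt{y_jX_j(I_u)}$, and scores add along the path. For a $v$-segment of duration $y$, Cauchy--Schwarz gives
\begin{equation}\label{eqn:trivial}
\text{score}\le\sqrt{|v|\,y\,X_v(I)} .
\end{equation}
Our aim is to remove the factor $|v|$.

\subsection{A Fixed Schedule Fits Badly}

The following lemma says that one word can serve only a few alternation frequencies. Its proof is an energy increment, as in the regularity lemma for words \cite{app}.

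\begin{lemma}\label{lem:resonance}
Let $\alpha:[0,1]\to[0,1]$ be measurable. For $r\ge1$ and $N=F^r$, let
\[
Q_r=\sup\ \frac1{\sqrt N}\sum_{i=1}^N\Bigg(\sqrt{\int_{U_i}\alpha}+\sqrt{\int_{U'_i}(1-\alpha)}\Bigg),
\]
where $U_1,U'_1,\dots,U_N,U'_N$ range over nonoverlapping intervals in this order. Then $Q_r\le\sqrt2$ for all $r$, and $Q_r\le1+5/H$ for all but at most $H^4$ \emph{exceptional} values of $r$.
\end{lemma}
\begin{proof}
The first claim is Cauchy--Schwarz. Let $\alpha_r$ be the average of $\alpha$ on each of $F^r$ equal cells. The differences $\alpha_{r+1}-\alpha_r$ are orthogonal, so $\sum_r\|\alpha_{r+1}-\alpha_{r-1}\|_2^2\le2\operatorname{Var}(\alpha)\le1$. For all but $H^4$ values of $r$ we thus have $\|\alpha_{r+1}-\alpha_{r-1}\|_1\le H^{-2}$. Fix such an $r$.

On any interval, the integrals of $\alpha$ and $\alpha_{r+1}$ differ by at most $2F^{-r-1}$. Replacing $\alpha$ by $\alpha_{r-1}$ therefore changes the $2N$ integrals by at most $4/F+H^{-2}=5H^{-2}$ in total. By Cauchy--Schwarz, it changes the displayed expression by at most $\sqrt{10}/H$.

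For at most $N/F$ indices $i$, the set $U_i\cup U'_i$ is not contained in one closed cell of $\alpha_{r-1}$. These indices contribute at most $\sqrt{2/F}=\sqrt2/H$. For any other $i$, if $a$ is the value of $\alpha_{r-1}$ on the cell,
\[
\sqrt{a|U_i|}+\sqrt{(1-a)|U'_i|}\le\sqrt{|U_i|+|U'_i|}.
\]
These indices contribute at most $1$. Finally, $\sqrt{10}+\sqrt2<5$.
\end{proof}

Fix a schedule. A $v$-block of height $i$ is \emph{good} if, for every $I$, every alignment in $I$ of every one of its paths has score at most $e^{9i/H}\sqrt{y_vX_v(I)}$. A segment is \emph{good} if at most a $J^{-2}$ fraction of its blocks are bad. Using (\ref{eqn:trivial}) on the bad blocks and Cauchy--Schwarz, every path through a good segment of height $i$ and duration $y$ has
\begin{equation}\label{eqn:goodsegment}
\text{score}\le\big(e^{9i/H}+J^{-1/2}\big)\sqrt{yX_v(I)}\le e^{(9i+1)/H}\sqrt{yX_v(I)}\le e^{10}\sqrt{yX_v(I)} .
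\end{equation}

\begin{lemma}\label{lem:good}
For a fixed schedule, a block is bad with probability at most $J^{-3}$, and a segment of $b$ blocks is bad with probability at most $e^{-b/J^2}$.
\end{lemma}
\begin{proof}
The second claim follows from the first at the same height: with $k=\lfloor b/J^2\rfloor+1$, the probability is at most $\binom bkJ^{-3k}\le(e/J)^k\le e^{-k}$. We prove the first by induction on the height. Blocks of height $0$ are good. For a $v$-block of height $i+1$ we consider two events.

The first event is that, in every $v$-pair of the block, $A$ and all the $B_\lambda$ are good. There are at most $\sqrt M$ such pairs. By induction and (\ref{eqn:leaves}), this event fails with probability at most $2\sqrt M\exp(-\sqrt M/(2J^2))$.

To define the second event, fix $I$ with $X_v(I)>0$. Lay the rounds $t\in I$ with $s_t\in v$ end to end on $[0,1]$, giving round $t$ the length $z_{s_t}/X_v(I)$. Let $\alpha$ indicate the rounds with letters in $v_0$. A \emph{grid interval} is an interval of positive length whose endpoints are multiples of $1/(nH)$. It \emph{resonates} with a window if that window's $r$ is exceptional for the restriction of $\alpha$ to the interval, rescaled to $[0,1]$.

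Put $k=\lceil n/H^2\rceil$. The second event is that, for every $I$, there are no $k$ windows that resonate, in order, with $k$ grid intervals whose left endpoints and right endpoints are both nondecreasing. For each $I$ there are at most $(eH^2)^k$ choices of windows, and at most $(2eH^3)^k$ choices for each sequence of endpoints. The windows choose their frequencies independently. So the event fails with probability at most
\[
T^2\Big(eH^2\cdot(2eH^3)^2\cdot\frac{H^4}{q}\Big)^k=T^2\Big(\frac{4e^3}{H}\Big)^k\le T^2e^{-J^3/H^2}.
\]
By (\ref{eqn:sizes}), the two failure probabilities sum to less than $J^{-3}$.

Suppose both events hold, and take an alignment in $I$. If $X_v(I)=0$ its score is zero. Otherwise the windows occupy nonoverlapping intervals of $[0,1]$, in order. Those of length zero have score zero. Enlarge each of the others to the smallest grid interval $U$ containing it. The total length becomes at most $1+2/H$, and at most $n/H^2$ of these intervals resonate with their windows.

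By (\ref{eqn:goodsegment}), a window with interval $U$ has score at most
\[
e^{(9i+1)/H}\sqrt{y_vX_v(I)}\,\sqrt{|U|/n}\;Q_r ,
\]
where $Q_r$ is computed from the rescaled restriction of $\alpha$ to $U$. By Lemma \ref{lem:resonance} and Cauchy--Schwarz, the sum of $\sqrt{|U|/n}\,Q_r$ over the windows is at most
\[
\sqrt{1+2/H}\,\big(1+5/H+\sqrt2/H\big)\le e^{8/H}.
\]
Hence the block is good.
\end{proof}

\subsection{Every Schedule Has a Short List}

No tree is good for all schedules, since a schedule can copy one of its paths. We show instead that a schedule can fit well only a few of the continuations $B_\lambda$ in any pair.

\begin{theorem}\label{thm:tree}
Some realization of the tree has the following property. For every schedule there is a list $\cL\subset\{\pm1\}^m$ with $|\cL|\le T^{4H}$ such that, in every alignment of every path, the nodes whose sign vectors are not in $\cL$ have total score at most $e^{10}\sqrt{(H+1)X}$.
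\end{theorem}
\begin{proof}
Fix a schedule. Each time the construction draws a pair, the $B_\lambda$ are independent. The expected number of bad ones is at most $1$, by Lemma \ref{lem:good} and (\ref{eqn:leaves}). So the probability that at least $T^2$ are bad is at most $1/(T^2)!$.

The final tree has at most $2^T$ internal nodes, and at most one pair of each height starts at any node. Hence at most $H2^T$ pairs are ever drawn. Since $(J+1)^TH2^T<(T^2)!$, we may fix a realization in which, for every schedule, every pair has fewer than $T^2$ bad continuations.

Fix a schedule. We define a list $\cL(S)$ for each segment $S$. It is empty at height $0$. A segment of positive height is a concatenation of at most $T$ pairs. For each of them, put $\cL(A)$ into $\cL(S)$. For each bad $B_\lambda$, also put in $\cL(B_\lambda)$ and all the sign vectors on the path to $\lambda$ in $A$. The largest list size $\ell_i$ at height $i$ satisfies $\ell_0=0$ and $\ell_{i+1}\le T(\ell_i+T^2(T+\ell_i))$. Thus $\ell_i\le T^{4i}$.

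We claim that, in a $v$-segment of height $i$ and duration $y$ aligned in $I$, the unlisted nodes have score at most $e^{10}\sqrt{(i+1)yX_v(I)}$. At height $0$ this follows from (\ref{eqn:trivial}). At height $i+1$, consider one pair of duration $y'$, aligned in $I'$, and a path through it that uses $B_\lambda$.

If $B_\lambda$ is bad, every node of the path in $A$ is listed, and we apply the induction hypothesis to $B_\lambda$. If $B_\lambda$ is good, we apply the induction hypothesis to $A$ and (\ref{eqn:goodsegment}) to $B_\lambda$. In the latter case the unlisted score is at most
\[
e^{10}\sqrt{y'}\Big(\sqrt{(i+1)X_{v_0}(I')}+\sqrt{X_{v_1}(I')}\Big)\le e^{10}\sqrt{(i+2)\,y'X_v(I')},
\]
and the right side covers the former case too. Summing over the pairs by Cauchy--Schwarz proves the claim. The whole tree is a segment of height $H$ and duration $1$.
\end{proof}

\section{Step 4: From the Tree to a Learning Problem}\label{sec:step4}

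Fix the tree of Theorem \ref{thm:tree}. Let $E$ have the $\ell_1$ norm and one coordinate $(u,i)$ for every internal node $u$ and every $i\in[m]$. For a leaf $\lambda$, define $w^\lambda$ to be zero off the path to $\lambda$. If the path leaves a node $u$ with letter $j$ by the sign vector $\xi$, put
\[
w^\lambda_{(u,i)}=z_j^{1-1/p}\,\xi_i .
\]
Let $W$ be the convex hull of $0$ and all the $w^\lambda$. We do not normalize its diameter, which does not affect the inequality $\V\le2\rho$.

We first bound the martingales that obey a schedule. They need not visit the tree in path order. However, once a martingale has queried a descendant of $u$, that query identifies the sign vector at $u$, and later queries at $u$ gain little.

\begin{lemma}\label{lem:scheduled}
Fix a schedule $s$. Consider a sign martingale with $x_t=0$ when $s_t=0$, and otherwise with $x_t$ supported on nodes of letter $s_t$ and $\|x_t\|_1\le z_{s_t}^{1/p}$. Then
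\[
\E\,\sigma\Big(\sum_t\epsilon_tx_t\Big)\le\min\big(X,\ C\sqrt{HX}\big).
\]
\end{lemma}
\begin{proof}
A nonblank round contributes at most $z_{s_t}$, so the bound $X$ holds on every path. For the other bound, replace each nonblank $x_t$ by a random vertex $\pm z_{s_t}^{1/p}e_{(u_t,i_t)}$ with conditional mean $x_t$, drawn before $\epsilon_t$. By Jensen's inequality this can only increase the expectation. Absorb the sign of the vertex into $\epsilon_t$. We say that round $t$ \emph{queries} $u_t$.

A \emph{test} consists of rounds $\tau\le\tau'$, a depth, and a rule for choosing a sign vector $\xi$. Its node $u$ is the ancestor of $u_\tau$ at the given depth, where $u_\tau$ counts as its own ancestor. The rule either names a fixed $\xi\in\{\pm1\}^m$ or \emph{inherits} the sign vector leading from $u$ toward $u_\tau$. Put
\[
Z=\sum_{\tau\le t\le\tau':\,u_t=u}\epsilon_t\,\xi_{i_t},
\]
and let $N$ be the number of terms. If $u$ or $\xi$ is undefined, the sum is empty.

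The coefficients in $Z$ are predictable, so $\E\exp(\theta Z-\theta^2N/2)\le1$ for every $\theta$. Taking $\theta=\sqrt{2\ell/k}$ on the event $N=k$ gives $\PP(Z>\sqrt{2N\ell})\le Te^{-\ell}$. Call a test \emph{cheap} if its sign vector is inherited or is a fixed member of $\cL$. By a union bound and (\ref{eqn:sizes}), except with probability
\[
T^4\big(2^me^{-m}+(T^{4H}+1)e^{-m/J}\big)\le1/T,
\]
all tests have $Z\le\sqrt{2Nm}$ and all cheap tests have $Z\le\sqrt{2Nm/J}$.

Work on this event, and fix a leaf $\lambda$ with path $u^1,\dots,u^d$. Let $\tau_k$ be the first round that queries $u^k$ or a descendant of it, or $T+1$ if there is none. Put $\tau_{d+1}=T+1$. These times are nondecreasing, so the intervals $I_k=[\tau_k,\tau_{k+1})$ form an alignment.

Suppose $u^k$ has letter $j$. Its contribution to $\langle\sum_t\epsilon_tx_t,w^\lambda\rangle$ is $z_j$ times the sum of at most two tests. One covers $I_k$ and names the sign vector of $\lambda$ at $u^k$. The other covers $[\tau_{k+1},T]$ and inherits that vector, so it is cheap.

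If the first test is not cheap, the node is unlisted. Since $z_jN\le X_j(I_k)$, the test contributes at most $z_j\sqrt{2Nm}\le\sqrt{2y_jX_j(I_k)}$. By Theorem \ref{thm:tree}, these contributions sum to at most $e^{10}\sqrt{2(H+1)X}$.

A cheap test contributes at most $\sqrt{2y_j(z_jN)/J}$. Over all the tests used for $\lambda$, the numbers $y_j$ sum to at most $2J$ and the numbers $z_jN$ sum to at most $X$. So the cheap tests contribute at most $2\sqrt X$.

Finally, $X\le T$, so the failure event contributes at most $X/T\le\sqrt X$ to the expectation.
\end{proof}

\subsection{The Final Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first bound the informed regret. Let $h\in\R_+^T$ have $\|h\|_p\le1$, and take a sign martingale with $\|x_t\|_1\le h_t$. For $k\in\mathbb Z$, define a schedule $s^k$ by
\[
s^k_t=j\quad\text{if}\quad2^{k-1}z_j^{1/p}<h_t\le2^kz_j^{1/p},
\]
and $s^k_t=0$ if there is no such $j$. There is at most one such $j$, because $z_j/z_{j+1}\ge M$. The total weight of $s^k$ is $X^k\le\sum_t(2^{1-k}h_t)^p\le4\cdot2^{-pk}$.

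Let $x_t^k$ be the restriction of $x_t$ to the nodes with letter $s^k_t$. Each pair $(t,j)$ with $h_t>0$ occurs in exactly one schedule, so $x_t=\sum_kx^k_t$. Lemma \ref{lem:scheduled} applies to the steps $2^{-k}x^k_t$. Therefore
\[
\rho(h)\le\sum_k2^k\min\big(X^k,C\sqrt{HX^k}\big)
\le4\sum_{k\ge0}2^{-(p-1)k}+2C\sqrt H\sum_{k<0}2^{(1-p/2)k}.
\]
It follows that $\V\le\kappa\|\cdot\|_p$ on $\R_+^T$, with $\kappa=C\sqrt H/((p-1)(2-p))$.

Now we describe the random gradients. Start at the root. At a node $u$ with letter $j$, draw uniform signs $\xi_1,\dots,\xi_m$, play the gradients $-\xi_iz_j^{1/p}e_{(u,i)}$ for $i=1,\dots,m$, and move to the child $\xi$. After reaching a leaf $\lambda$, pad the sequence with zeros to length $T$.

The norms always consist of $1/z_j$ copies of $z_j^{1/p}$ for each $j$, together with zeros. So they rearrange one vector $h^\circ$, and $\|h^\circ\|_p=J^{1/p}$. Each norm is determined by the preceding gradients, and each sign is fresh. Hence every learner allowed in the theorem has expected loss zero. The comparator $w^\lambda$ has loss $-J$, so $\E R_T\ge J$.

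Replace $W$ by $W/\kappa$. Then $\V\le\|\cdot\|_p$ and $\E R_T\ge\kappa^{-1}J^{1-1/p}\|h^\circ\|_p$. The first claim follows from (\ref{eqn:sizes}) and $H+1\le\log\log T$. For $p=2-1/\log\log T$ we have $(\log T)^{1-1/p}\ge\sqrt{(\log T)/2}$, and $\Vs(h^\circ)\le\|h^\circ\|_p$. This gives the second claim.
\end{proof}

\section{Discussion of the Bounds}

\begin{enumerate}
\item \textbf{The case $p=2$ is exceptional.} Suppose $\rho\le\kappa\|\cdot\|_2$ for sequences of every length. A predictable sequence with $\|h\|_2\le1$ fits into $2T$ slots of size $T^{-1/2}$, with $\lceil Th_t^2\rceil$ slots for round $t$. Lemma \ref{lem:split} gives $K(\kappa\|\cdot\|_2)\le2$, so Theorem \ref{thm:nohints} recovers the known constant price. The exponent $1-1/p$ thus increases to $1/2$ as $p\to2$ and drops to $0$ at $p=2$.

\item \textbf{The lower bound is entirely due to order.} The learner in Theorem \ref{thm:lower} knows the horizon and every symmetric statistic of the norms. It also knows the current norm. It lacks only the order of the future norms.

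\item \textbf{Deterministic and predictable bounds on martingales differ.} Luo \cite{luo} showed that an Azuma inequality with predictable bounds on the increments characterizes the spaces with an equivalent $p$-uniformly smooth norm. When increments and sums are measured in different norms, Theorem \ref{thm:lower} shows that the inequality $\E\|\sum_t\epsilon_tx_t\|\le C\|h\|_p$ can hold for all deterministic bounds $h$ and fail by a factor $(\log T)^{1-1/p-o(1)}$ for predictable ones. Here the norm of the sum is $\max(\sigma(x),\sigma(-x))$.
\end{enumerate}

\section{Conclusion and Open Problems}

We have shown that complete advance knowledge of the gradient norms can be removed from any permutation-invariant regret bound on a bounded domain. The worst-case price is $\sqrt{\log T}$, up to powers of $\log\log T$. Apart from a constant, all of it is paid in passing from advance hints to just-in-time hints.

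Three questions remain. First, for the order-dependent benchmark $\V(h)$ our bounds do not meet: the price lies between $(\log T)^{1/2-o(1)}$ and $O(\log T)$. Second, the domain in our lower bound is not the unit ball of $E^*$, and the price for unit balls may be smaller. Third, it would be useful to carry out Steps 1 and 2 efficiently, given only black-box access to the informed algorithms.

\appendix

\section{Unconstrained Bound in Banach Spaces}\label{sec:unconstrained}

We use the following result of Mhammedi and Koolen \cite{mk20}, which combines their algorithm FreeRange with the clipping and artificial constraints of \cite{c19}. There is a one-dimensional algorithm without hints whose outputs $x_t$, on any losses $a_t\in\R$, satisfy for all $T$ and all $u\ge0$
\[
\sum_{t=1}^Ta_t(x_t-u)\le C\Big[u\|a\|_2\sqrt{\ln(e+uT)}+\|a\|_\infty\big(u\ln(e+uT)+u^3+\sqrt T\big)\Big].
\]
Since $u\ln(e+uT)\le C(u^3+\sqrt T)$, that term can be dropped.

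\begin{corollary}
In a reflexive Banach space, let $\Vs$ be the benchmark for the unit ball. There is an algorithm without hints such that, for all $T\ge2$ and all $\w$ in the space,
\[
\sum_{t=1}^T\langle g_t,w_t-\w\rangle\le C\Big[\|\w\|\,\Vs(h)\sqrt{\log\big(T(1+\|\w\|)\big)}+G\big(\|\w\|^3+\sqrt T\big)\Big],
\]
where $h_t=\|g_t\|_\star$ and $G=\max_th_t$.
\end{corollary}
\begin{proof}
We use the reduction of \cite{co18}. Let $d_t$ be the output of the algorithm of Theorem \ref{thm:upper}(a) on the unit ball. Run the one-dimensional algorithm on $a_t=\langle g_t,d_t\rangle$, and play $w_t=x_td_t$. For $\w\ne0$ the regret is
\[
\sum_ta_t(x_t-\|\w\|)+\|\w\|\sum_t\big\langle g_t,\,d_t-\w/\|\w\|\big\rangle ,
\]
and for $\w=0$ only the first sum appears. We have $|a_t|\le h_t$, and $\|h\|_2\le C\,\Vs(h)$ by (\ref{eqn:basic}). Adding the two guarantees proves the claim.
\end{proof}

\section{Proofs of Lemmas \ref{lem:ghost} and \ref{lem:minimax}}\label{sec:standard}

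\begin{proof}[Proof of Lemma \ref{lem:ghost}]
View the atoms of the filtration as a tree. In round $t$, draw two independent children of the current atom from its conditional law. Then draw a uniform sign $\epsilon_t$. Follow the first child if $\epsilon_t=1$, and the second otherwise. Let $g_t$ be the value at the child followed, and $g'_t$ the value at the other.

Then $g'_t-g_t=\epsilon_tx_t$, where $x_t$ is the second value minus the first and is known before $\epsilon_t$. The path followed has the original law. Given that path, $g'_t$ has mean $\E_{t-1}g_t$, so Jensen's inequality gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
Define $\Phi_T(g_{1:T})=\sigma(-\sum_tg_t)-\Gamma(h)$ and
\[
\Phi_{t-1}(g_{1:t-1})=\sup_P\Big[\min_{w\in W}\langle\E_Pg,w\rangle+\E_P\Phi_t(g_{1:t-1},g)\Big],
\]
where $P$ ranges over finitely supported distributions on $K_t$. Unrolling the recursion, $\Phi_0$ is the supremum over adapted sequences of
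\[
\E\Big[\sum_t\min_{w\in W}\langle\E_{t-1}g_t,w\rangle+\sigma\Big(-\sum_tg_t\Big)-\Gamma(h)\Big].
\]
In each minimum, substitute a point that attains $\sigma(-\sum_tg_t)$. The expression is then at most $\E[\sigma(\sum_t(\E_{t-1}g_t-g_t))-\Gamma(h)]\le0$. So $\Phi_0\le0$, and taking point masses shows that every $\Phi_t$ is finite.

Fix a history. For each finite $S\subset K_t$, the minimax theorem gives $w\in W$ with
\[
\langle g,w\rangle+\Phi_t(g_{1:t-1},g)\le\Phi_{t-1}(g_{1:t-1})\qquad\text{for all }g\in S .
\]
These constraints are weak$^*$-closed, so by compactness one point $w_t\in W$ satisfies them for all $g\in K_t$. Play $w_t$. Summing over the rounds gives $R_T-\Gamma(h)\le\Phi_0\le0$.
\end{proof}

\end{document}
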